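# Worst-case fidelity estimation of Gaussian states with product measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct fidelity estimation (DFE) compares a prepared state with a known pure target, at a cost set by the available measurements. For a pure Gaussian target on $m$ modes the cost is constant when multimode Gaussian unitaries are available. Wong et al. asked whether it is superpolynomial under product measurements. Here we show that it is, for arbitrary single-mode measurements without feed-forward inside a copy. Some Gaussian targets of polynomial energy have DFE cost $2^{\Omega(m)}$. For some, telling fidelity at least $0.99$ from fidelity at most $0.01$ takes $\exp[\Omega(\sqrt m/\ln m)]$ copies with any estimator. This exponent is optimal up to the logarithm: homodyne or displaced parity measurements estimate the fidelity with every pure Gaussian state to constant error from $\exp[O(\sqrt m)]$ copies. For single-mode Gaussian measurements, even with feed-forward, the worst-case number of copies at error $\epsilon$ is $\exp[\Theta(\sqrt{m\ln(1/\epsilon)})]$ for $e^{-cm}\le\epsilon\le e^{-2}$, where $c>0$ is a constant.

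## I. Introduction

A general state of many bosonic modes has far too many parameters to reconstruct. An experiment usually has a target, however, and then its fidelity with that target is often all one needs. Direct fidelity estimation (DFE) obtains this number by sampling simple observables [1, 2].

Wong et al. [3] generalized DFE to any set of measurements $\mathcal M$ and introduced a cost $Z_{\mathcal M}$ for it. They showed that a small cost for a base state leads to efficient tomography of a subspace around that state. For a pure Gaussian state on $m$ modes, the cost is $1$ if one can undo the Gaussian unitary that prepares it (their Corollary 6), and exponential with displaced parity measurements alone. They left arbitrary product measurements open, and asked for a superpolynomial lower bound or a disproof of one.

Other work approaches the question from both sides. Fawzi, Oufkir and Salzmann [4] determined how the parity-based copy complexity of Gaussian targets depends on the accuracy at fixed $m$. Fidelity witnesses certify Gaussian states efficiently [5, 6], but they give only lower bounds on the fidelity. The witnesses of Ref. [6] are guaranteed to be informative up to infidelity $r/m$, at a cost exponential in $r$. Adaptive local verification is also possible [7]. For qubits, Gupta, He and O'Donnell [8] constructed targets that product measurements cannot certify efficiently, and Cao and Bai [9] determined the copy complexity of tolerant certification for Haar-typical targets. Those lower bounds use non-Gaussian targets and finite local dimension. To our knowledge, for Gaussian targets neither a superpolynomial lower bound against all product measurements nor a general subexponential estimator was known.

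We prove both, with exponents that agree up to a logarithm. In our hard targets, a register is coupled to many probe modes through both quadratures of each probe. However the probes are measured, provided they are measured separately and completely, the outcomes reveal the position of the register up to a sign and a small error. Phase noise that is even in the position then becomes almost invisible.

Destroying coherence in every product basis is the idea behind the lower bound of Ref. [8]. We combine it with moment matching [9, 10] and with the selection of linearly independent vectors used in list decoding [11]. Our estimator uses an extrapolation inequality of the kind found in Ref. [12] and in population recovery [13].

In the following, we first define the two measures of cost. We then give the estimator, construct the hard targets, and draw the consequences for DFE and subspace tomography. The longer proofs are in Appendix A.

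## II. Summary of results

TABLE I lists the worst-case costs over pure $m$-mode Gaussian targets. The DFE cost $Z$ refers to unbiased estimators. The copy complexity $N$ allows any estimator with error at most $\epsilon$. Throughout, $L=\ln(1/\epsilon)$, and $c,C$ are positive absolute constants that may change from line to line.

| Measurements | DFE cost $Z$ (Corollary 1) | $\ln N$ for $2\le L\le cm$ (Corollary 2) |
|---|---|---|
| Displaced parity | $2^{\Theta(m)}$ [3] | $\Omega\big(\sqrt{mL}/\ln\frac mL\big)$ and $O(\sqrt{mL})$ |
| Homodyne, or single-mode Gaussian with feed-forward | $2^{\Theta(m)}$ | $\Theta(\sqrt{mL})$ |
| Arbitrary product, no feed-forward | $2^{\Theta(m)}$ | $\Omega\big(\sqrt{mL}/\ln\frac mL\big)$ and $O(\sqrt{mL})$ |
| Product with Gaussian unitaries | $1$ [3] | at most $2L+O(1)$ |

TABLE I. Worst-case cost of estimating the fidelity with a pure Gaussian state.

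The Gaussian unitaries in Corollary 6 of Ref. [3] therefore cannot be dropped. On the other hand, a small bias reduces the exponential cost of parity measurements to a subexponential one.

## III. DFE cost and copy complexity

Write $g=|g\rangle\langle g|$ for the target and $F(\rho)=\operatorname{tr}(g\rho)$ for the fidelity.

**Definition 1.** The set $\mathcal M_{\rm prod}$ consists of all measurements $M_1\otimes\dots\otimes M_m$, where each $M_i$ is an arbitrary single-mode POVM. The set $\mathcal M_{\rm ff}$ consists of procedures that measure each mode once with a single-mode Gaussian (general-dyne) measurement, where the next mode and its setting may depend on earlier outcomes. Both sets allow shared randomness and classical post-processing.

Homodyne detection belongs to both sets. Displaced parity belongs to $\mathcal M_{\rm prod}$.

**Definition 2.** Following Ref. [3], $Z_{\mathcal M}(g)$ is the infimum of $\sum_i|f_i|(\lambda^{(i)}_{\max}-\lambda^{(i)}_{\min})$ over decompositions $g=f_0I+\sum_if_iO_i$. Here $O_i$ is measured within $\mathcal M$ with values in $[\lambda^{(i)}_{\min},\lambda^{(i)}_{\max}]$, and the sums may be integrals.

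The copy complexity $N_{\mathcal M}(g,\epsilon)$ is the least number of copies from which $F(\rho)$ can be estimated within $\epsilon$ with probability $2/3$, for every $\rho$. Each copy is measured with an element of $\mathcal M$, which may depend on the results from earlier copies.

Let $\|\rho_+-\rho_-\|_{\mathcal M}$ be the supremum over $\mathcal M$ of the $\ell_1$ distance between the outcome distributions of two states.

**Lemma 1.** *Suppose $\|\rho_+-\rho_-\|_{\mathcal M}\le\eta$. Distinguishing the two states with probability $2/3$ takes at least $2/(3\eta)$ copies. If also $F(\rho_+)-F(\rho_-)>2\epsilon$, then $N_{\mathcal M}(g,\epsilon)\ge2/(3\eta)$ and $Z_{\mathcal M}(g)\ge4\epsilon/\eta$.*

*Proof.* Couple the two experiments copy by copy. After $N$ copies their records differ with probability at most $N\eta/2$, and this must be at least $1/3$. An estimator with error $\epsilon$ distinguishes the states. Finally, the mean of $O_i$ differs between them by at most $(\lambda^{(i)}_{\max}-\lambda^{(i)}_{\min})\eta/2$. ∎

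Our pairs $\rho_\pm$ are noisy versions of the target. The noise strength $s$ is drawn from two distributions supplied by the next lemma.

**Lemma 2.** *Let $f$ be continuous on $[0,s_0]$, with $f(0)=1$ and $0\le f(s)\le e^{-\Gamma s/s_0}$. For each integer $j\ge1$ there are probability measures $\mu_\pm$ on $[0,s_0]$ with the same first $j$ moments, whose gap $G=\int f\,d\mu_+-\int f\,d\mu_-$ satisfies the following.*

*(a) If $L\ge2$, $\Gamma\ge4L$ and $144j^2\le\Gamma L$, then $G>2e^{-L}$.*

*(b) For every $\gamma\in(0,1/2)$ there is $C_\gamma\ge1$ such that $\Gamma\ge C_\gamma j^2$ implies $G\ge1-\gamma$.*

## IV. Estimation without multimode gates

Let $|g\rangle=U|0\rangle$ with $U$ a Gaussian unitary. Let $\hat n$ be the total photon number, $\hat\Pi=(-1)^{\hat n}$, and $\hat D(\xi)$ the displacement operator. Draw $\xi\in\mathbb C^m$ with independent circular Gaussian entries of variance $2w$. Then

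$$
\mathbb E\,\hat D(\xi)=(1+w)^{-m}z(w)^{\hat n},\qquad z(w)=\frac{1-w}{1+w}. \tag{1}
$$

Indeed, for one mode the matrix element of either side between coherent states is $\langle\alpha|\beta\rangle(1+w)^{-1}e^{-2w\bar\alpha\beta/(1+w)}$.

At $w=1$, Eq. (1) gives the vacuum projector with an overhead of $2^m$. Small $w$ is much cheaper, so we extrapolate from there.

**Lemma 3.** *For $a,\eta\in(0,1)$ there is a real signed measure $\nu$ on $[0,a]$, of total variation $\|\nu\|\le\eta^{-\pi/(2a)}$, such that $\big|\int z(w)^r\,d\nu(w)-\delta_{r0}\big|\le\eta$ for every integer $r\ge0$.*

**Theorem 1.** *For every pure Gaussian target, every state $\rho$ and all $\epsilon,\delta\in(0,1)$, the fidelity can be estimated within $\epsilon$ with probability $1-\delta$ from*

$$
\Big\lceil 8\epsilon^{-2}\ln(2/\delta)\,\exp\sqrt{8\pi m\ln(2/\epsilon)}\,\Big\rceil
$$

*copies. Either nonadaptive homodyne detection or displaced parity measurements suffice.*

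*Proof.* Put $\eta=\epsilon/2$ and $a=\sqrt{\pi\ln(1/\eta)/(2m)}$. If $a<1$, take $\nu$ from Lemma 3. Otherwise let $\nu$ be the unit mass at $w=1$.

For each copy, draw $w$ from $|\nu|/\|\nu\|$ and then draw $\xi$. The operator $U\hat D(\xi)U^\dagger$ is a phase times a product of single-mode displacements, so homodyne detection measures its real part. Multiply the result by $\|\nu\|(1+w)^m$ and by the sign of $\nu$ at $w$.

By Eq. (1), this estimator is unbiased for $U\big(\int z^{\hat n}d\nu\big)U^\dagger$, which is within $\eta$ of $g$ in operator norm. Its magnitude is at most $e^{2am}=\exp\sqrt{2\pi m\ln(1/\eta)}$. Hoeffding's inequality with tolerance $\epsilon/2$ gives the stated number of copies.

Alternatively, measure $U\hat D(\xi)\hat\Pi U^\dagger$, which is a displaced parity operator. This replaces $z^r$ by $(-z)^r$ and leaves the bound on the bias unchanged. ∎

## V. Hard Gaussian targets

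Split the modes into a register of $k$ modes and $n=m-k$ probes. Let $\varphi$ be the standard normal density on $\mathbb R^k$.

**Definition 3.** For a complex $n\times k$ matrix $A$ and $\Delta\ge1$, let $\ell(x)=Ax/\sqrt\Delta$ and

$$
|g\rangle=\int_{\mathbb R^k}dx\,\sqrt{\varphi(x)}\;|x\rangle\otimes|\ell_1(x)\rangle\otimes\dots\otimes|\ell_n(x)\rangle . \tag{2}
$$

Here $|x\rangle$ is a position eigenstate of the register and $|\ell_i(x)\rangle$ is a coherent state.

This is a pure Gaussian state: it is obtained from squeezed vacua and vacua by the unitary $\exp\sum_i[\ell_i(\hat x)\hat a_i^\dagger-\text{h.c.}]$. We write $\|A\|$ for the norm of $A$ as a map $\mathbb R^k\to\mathbb C^n$.

A rank-one POVM $M=\{|e_y\rangle\langle e_y|\}$ on a probe has outcome probabilities $p_\alpha(y)=|\langle e_y|\alpha\rangle|^2$. Define the pseudometric $h_M(\alpha,\beta)=\|\sqrt{p_\alpha}-\sqrt{p_\beta}\|_2$. Then

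$$
h_M(\alpha,\beta)^2\le2-2|\langle\alpha|\beta\rangle|\le|\alpha-\beta|^2 . \tag{3}
$$

The next lemma says that no such measurement is blind to small displacements, and that finitely many measurements represent all of them. Fix $\kappa=1/400$ and $p_*=\kappa^2/2$.

**Lemma 4.** *(a) Let $M$ be a discrete rank-one POVM and $\alpha\in\mathbb C$. If $\beta$ is a circular complex Gaussian with any mean and with variance at least $1$, then $\Pr[h_M(\alpha,\beta)\ge\kappa]\ge p_*$.*

*(b) For $\varrho\ge2$ there is a list of $\exp[O(\varrho^2\ln\varrho)]$ discrete rank-one POVMs with the following property. Every discrete rank-one $M$ has a listed representative $M'$ such that $h_{M'}(\alpha,\beta)\ge\kappa$ implies $h_M(\alpha,\beta)\ge\kappa/4$ whenever $|\alpha|,|\beta|\le\varrho$.*

With a suitable coupling, every such measurement of the probes locates the register up to a sign.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Suppose that $\Delta\ge1$ and*

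$$
R:=k/\Delta\ge4,\qquad n\ge C_0k\ln R,\qquad \Delta\ge C_0R\ln R. \tag{4}
$$

*Then there is a matrix $A$ with $\|A\|\le3\sqrt n$ such that every product of discrete rank-one POVMs on the probes admits a decoder $y\mapsto\zeta_y\in\mathbb R^k$ with*

$$
\Pr\Big[\min_\pm|x\pm\zeta_y|^2>500\Delta\Big]\le8e^{-\Delta/2}.
$$

*Here $x$ has density $\varphi$, and $y$ is the outcome on $\bigotimes_i|\ell_i(x)\rangle$.*

The sign ambiguity is unavoidable, since photon counting cannot tell $x$ from $-x$. We therefore apply random phases that depend only on $|x_1|,\dots,|x_k|$. The fidelity responds to these phases on the scale $k$ of the prior. After the probes are measured, the register responds only on the much smaller scale $\Delta$.

**Theorem 2.** *(a) If $2\le L\le cm$, there are a pure $m$-mode Gaussian target and states $\rho_\pm$ with*

$$
F(\rho_+)-F(\rho_-)>2e^{-L},\qquad \|\rho_+-\rho_-\|_{\mathcal M_{\rm prod}}\le C\exp\Big[-\frac{c\sqrt{mL}}{\ln(m/L)}\Big].
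$$

*(b) For each $\gamma\in(0,1/2)$ there is $c_\gamma>0$ such that, for all large $m$, there are a pure Gaussian target and states $\rho_\pm$ with*

$$
F(\rho_+)\ge1-\gamma,\qquad F(\rho_-)\le\gamma,\qquad \|\rho_+-\rho_-\|_{\mathcal M_{\rm prod}}\le Ce^{-c_\gamma\sqrt m/\ln m}.
$$

*All these states have mean photon number $O(m^3)$. The bounds also hold if the register is measured jointly, in a way that depends on the probe outcomes.*

For Gaussian measurements, random momentum kicks serve as the noise. The logarithm then disappears, and feed-forward is allowed.

**Theorem 3.** *Parts (a) and (b) of Theorem 2 hold for $\mathcal M_{\rm ff}$ in place of $\mathcal M_{\rm prod}$, with the distance bounds improved to $Ce^{-c\sqrt{mL}}$ and $Ce^{-c_\gamma\sqrt m}$ respectively. The states again have mean photon number $O(m^3)$.*

## VI. DFE cost: consequences

We first settle the question of Ref. [3] for Gaussian states under product measurements.

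**Corollary 1.** *For $\mathcal M=\mathcal M_{\rm prod}$ and for $\mathcal M=\mathcal M_{\rm ff}$, the supremum of $Z_{\mathcal M}(g)$ over pure $m$-mode Gaussian states is $2^{\Theta(m)}$.*

Equation (1) at $w=1$ gives $Z\le2^{m+1}$. For the lower bound, take $L=\lambda m$ in Theorem 2 or 3. Lemma 1 gives $\ln Z\ge m[c\sqrt\lambda/\ln(1/\lambda)-\lambda]-C$, and the bracket is positive for a small constant $\lambda$.

**Corollary 2.** *For $2\le L\le cm$, with suprema over pure $m$-mode Gaussian states,*

$$
\frac{c\sqrt{mL}}{\ln(m/L)}\le\ln\sup_gN_{\mathcal M_{\rm prod}}(g,\epsilon)\le C\sqrt{mL},\qquad \ln\sup_gN_{\mathcal M_{\rm ff}}(g,\epsilon)=\Theta(\sqrt{mL}).
$$

This follows from Theorems 1–3 and Lemma 1, since $\epsilon^{-2}\le e^{2\sqrt{mL}}$ in this range. By part (b) of Theorem 2, even separating fidelity at least $0.99$ from fidelity at most $0.01$ can take $\exp[\Omega(\sqrt m/\ln m)]$ copies under product measurements.

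The lower bounds also apply to subspace tomography. If $P$ projects onto a subspace containing $|g\rangle$, an estimate of $P\rho P$ with Frobenius error $\epsilon$ gives $F(\rho)$ within $\epsilon$. Hence, for our targets, no protocol using $\mathcal M_{\rm prod}$ or $\mathcal M_{\rm ff}$ performs efficient tomography of any neighborhood of the target for all input states.

## VII. Discussion and Conclusion

Without multimode gates or feed-forward, unbiased fidelity estimation for Gaussian targets has exponential worst-case cost. Allowing a constant error reduces the number of copies to $\exp(m^{1/2+o(1)})$, and no further. Homodyne detection already reaches this rate, so non-Gaussian single-mode detectors can improve the worst-case exponent by at most a logarithmic factor.

Our bounds count copies only, the hard targets come from a random construction, and we have not optimized constants. Two questions remain. The first is whether the logarithm in Theorem 2 is necessary. The second concerns non-Gaussian measurements with feed-forward, which neither lower bound covers. In particular, we do not decide whether Gaussian states have constant DFE cost under general LOCC measurements.

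## References

[1] S. T. Flammia and Y.-K. Liu, Phys. Rev. Lett. **106**, 230501 (2011).

[2] M. P. da Silva, O. Landon-Cardinal and D. Poulin, Phys. Rev. Lett. **107**, 210404 (2011).

[3] Y. Wong, M. Yuan, K. He, S. Chakram, A. Seif, D. I. Schuster and L. Jiang, *Efficient quantum tomography of a polynomial subspace*, arXiv:2503.00255.

[4] O. Fawzi, A. Oufkir and R. Salzmann, PRX Quantum **7**, 010309 (2026).

[5] L. Aolita, C. Gogolin, M. Kliesch and J. Eisert, Nat. Commun. **6**, 8498 (2015).

[6] V. Upreti and U. Chabaud, *An efficient quantum state verification framework and its application to bosonic systems*, arXiv:2411.04688.

[7] K. Wang, *Two-stage verification of pure continuous-variable quantum states*, arXiv:2611.37195.

[8] M. Gupta, W. He and R. O'Donnell, *Few single-qubit measurements suffice to certify any quantum state*, arXiv:2506.11355.

[9] Y. Cao and G. Bai, *Sharp transitions of copy complexity in local certification of typical pure states*, arXiv:2611.34742.

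[10] Y. Wu and P. Yang, IEEE Trans. Inf. Theory **62**, 3702 (2016).

[11] V. V. Zyablov and M. S. Pinsker, *List concatenated decoding*, Probl. Peredachi Inf. **17**(4), 29 (1981).

[12] P. Borwein, T. Erdélyi and G. Kós, Proc. London Math. Soc. **79**, 22 (1999).

[13] Y. Polyanskiy, A. T. Suresh and Y. Wu, *Sample complexity of population recovery*, COLT (2017).

[14] W. B. Johnson and J. Lindenstrauss, Contemp. Math. **26**, 189 (1984).

[15] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).

[16] S. L. Braunstein and C. M. Caves, Phys. Rev. Lett. **72**, 3439 (1994).

## Appendix A: Proofs of lemmas and theorems

### 1. Lemma 2

Let $E$ be the least uniform error in approximating $f$ by a polynomial of degree at most $j$, and let $P$ attain it. Take $0<u\le\Gamma/4$ and put $q=u/\Gamma$. Then $P(0)\ge1-E$, while $|P|\le E+e^{-u}$ on $[qs_0,s_0]$.

By the extremal property of Chebyshev polynomials, $|P(0)|$ exceeds the maximum of $|P|$ on that interval by a factor of at most

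$$
\Big(\frac{1+\sqrt q}{1-\sqrt q}\Big)^j\le H:=e^{3j\sqrt q}.
$$

Hence $E\ge(1-He^{-u})/(1+H)$.

If $E>0$, the Hahn–Banach theorem gives a signed measure of total variation $2$ that annihilates all polynomials of degree at most $j$ and integrates $f$ to $2E$. It annihilates constants, so its positive and negative parts are probability measures $\mu_\pm$. Thus $G=2E$.

For (a), take $u=L$. Then $H\le e^{L/4}$, so $G\ge\frac34e^{-L/4}>2e^{-L}$.

For (b), take $u=\ln(4/\gamma)$, and choose $C_\gamma\ge4u$ so large that $H\le1+\gamma/4$. Then $G\ge1/H-e^{-u}\ge1-\gamma$. ∎

### 2. Lemma 3

For a finitely supported real sequence $v=(v_r)$, put $f_v(w)=\sum_rv_rz(w)^r$. This function is analytic and bounded by $\|v\|_1$ on the right half-plane, and $f_v(1)=v_0$.

The map $w\mapsto\sqrt{w^2-a^2}$ sends the right half-plane slit along $[0,a]$ onto the right half-plane. It sends the slit to $[-ia,ia]$ and the point $1$ to $\sqrt{1-a^2}$. The harmonic measure of the slit at $1$ is therefore $\frac2\pi\arcsin a$, which is at least $\omega:=2a/\pi$.

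Write $\|f_v\|$ for the maximum of $|f_v|$ on $[0,a]$. The two-constants theorem gives

$$
|v_0|\le\|f_v\|^{\omega}\|v\|_1^{1-\omega}\le\eta\|v\|_1+\eta^{-1/\omega}\|f_v\|.
$$

The second inequality follows by considering whether or not $\|f_v\|\le\eta^{1/\omega}\|v\|_1$.

Extend the functional $(v,f_v)\mapsto v_0$ to $\ell_1\oplus C[0,a]$ by the Hahn–Banach theorem. This gives $v_0=\sum_rb_rv_r+\int f_v\,d\nu$ with $|b_r|\le\eta$ and $\|\nu\|\le\eta^{-1/\omega}$. Taking $v$ to be a unit vector proves the lemma. ∎

### 3. Lemma 4

**(a)** Let $r=1/4$, and let an overline denote the average over $\beta=re^{i\theta}$ with $\theta$ uniform. Expanding in the Fock basis gives

$$
\big\|\overline{e^{-i\theta}|\beta\rangle\langle\beta|}-r|1\rangle\langle0|\big\|_1\le2r^3,\qquad
\big\|\overline{|\beta\rangle\langle\beta|}-(1-r^2)|0\rangle\langle0|-r^2|1\rangle\langle1|\big\|_1\le2r^4 .
$$

Put $u_y=|\langle e_y|0\rangle|$ and $v_y=|\langle e_y|1\rangle|$. Since $\sum_y|\langle e_y|X|e_y\rangle|\le\|X\|_1$ for every trace-class $X$,

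$$
\overline{\|p_\beta-p_0\|_1}\ge\max\Big\{r\sum_yu_yv_y-2r^3,\;\;r^2\sum_y|v_y^2-u_y^2|-2r^4\Big\}.
$$

We have $u_yv_y+|v_y^2-u_y^2|\ge u_y^2$ and $\sum_yu_y^2=1$. One of the two sums is therefore at least $1/2$, and the average is at least $3/128>1/50$. As $\|p_\beta-p_0\|_1\le2h_M(\beta,0)$, some $\beta$ on the circle has $h_M(\beta,0)\ge4\kappa$.

A displaced rank-one POVM is again rank one. Hence every $\beta_0\in\mathbb C$ has a point at Euclidean distance $1/4$ whose $h_M$-distance from $\beta_0$ is at least $4\kappa$. One of these two points is at $h_M$-distance at least $2\kappa$ from $\alpha$. By Eq. (3), the Euclidean disc of radius $\kappa$ around that point lies in $\{\beta:h_M(\alpha,\beta)\ge\kappa\}$.

A Gaussian of unit variance centered at $\beta_0$ falls in this disc with probability at least $\kappa^2e^{-(1/4+\kappa)^2}\ge p_*$. A Gaussian of larger variance is a mixture of such Gaussians.

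**(b)** Let $\eta=\kappa/20$, and fix an $\eta$-net of the disc $|\alpha|\le\varrho$ with $S=O(\varrho^2)$ points. The Johnson–Lindenstrauss lemma [14] embeds any $S$ points of a Hilbert space in $\mathbb R^d$, with $d=O(\ln S)$, multiplying each distance by a factor in $[1,2]$.

Apply it to the unit vectors $\sqrt{p_\alpha}$ at the net points. Translate the images into the ball of radius $4$, and round them to a fixed $\eta$-net of that ball. There are $\exp[O(S\ln S)]$ possible rounded configurations.

Let $\tilde h(\alpha,\beta)$ be the distance between the rounded images of the net points nearest to $\alpha$ and $\beta$. By Eq. (3),

$$
h_M-4\eta\le\tilde h\le2h_M+6\eta
$$

on the disc. List one POVM for each configuration that occurs. If $M$ and $M'$ share a configuration, then $h_M\ge h_{M'}/2-5\eta$, which proves (b). ∎

### 4. Lemma 5

Let $A$ have independent circular Gaussian entries of variance $1$. We use standard bounds on nets and Gaussian concentration [15]. In particular, $\|A\|\le3\sqrt n$ except with probability $e^{-n/2}$, since $n\ge k$. Set

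$$
b=\kappa\sqrt{p_*}/16,\qquad \varrho^2=288R/p_*,\qquad T=\lfloor\Delta/2\rfloor .
$$

Let $B$ be the ball $|x|\le2\sqrt k$. Fix a $(b\sqrt\Delta/6)$-net $\mathcal N\subset B$ with $\exp[O(k\ln R)]$ points.

**Step 1: choice of $A$.** Call a sequence of pairs $(x_1,x_1'),(x_2,x_2'),\dots$ of net points a *chain* if each $x_t'$ is at distance at least $\sqrt\Delta$ from the span of $x_1,x_1',\dots,x_{t-1},x_{t-1}',x_t$.

Fix a chain of length $T$, and fix POVMs $M_1',\dots,M_n'$ from the list of Lemma 4(b). Let $I_{it}$ be the indicator of $h_{M_i'}(\ell_i(x_t),\ell_i(x_t'))\ge\kappa$.

Condition on the other rows of $A$ and on the restriction of $\ell_i$ to the span above. This determines $\ell_i(x_t)$ and $I_{i1},\dots,I_{i,t-1}$, and leaves $\ell_i(x_t')$ a circular Gaussian of variance at least $1$. By Lemma 4(a), $\sum_{i,t}I_{it}$ therefore dominates a binomial variable with $nT$ trials and success probability $p_*$. The Chernoff bound gives

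$$
\Pr\Big[\sum_{i,t}I_{it}<p_*nT/2\Big]\le e^{-p_*nT/8}.
$$

There are $\exp[O(kT\ln R)]$ chains and $\exp[O(nR\ln R)]$ tuples of listed POVMs. By Eq. (4) with $C_0$ large, a union bound applies. Fix $A$ with $\|A\|\le3\sqrt n$ such that $\sum_{i,t}I_{it}\ge p_*nT/2$ for every chain of length $T$ and every tuple.

**Step 2: confusable pairs have few independent directions.** Now take arbitrary discrete rank-one POVMs $M_1,\dots,M_n$. Define the pseudometric

$$
d(x,x')=\Big[\sum_ih_{M_i}\big(\ell_i(x),\ell_i(x')\big)^2\Big]^{1/2}\le3\sqrt{n/\Delta}\,|x-x'| .
$$

Apply Step 1 to the representatives of the $M_i$. Every chain of length $T$ contains a pair with $\sum_iI_{it}\ge p_*n/2$.

For $x\in B$ we have $|\ell(x)|^2\le36nR$, so at most $p_*n/8$ indices have $|\ell_i(x)|>\varrho$. Lemma 4(b) thus applies to at least $p_*n/4$ indices with $I_{it}=1$, and the pair satisfies $d(x_t,x_t')\ge2b\sqrt n$.

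Call a pair of net points *confusable* if $d<2b\sqrt n$. Every chain of confusable pairs has length less than $T$. Take a maximal one, and let $W$ be the span of its points. Then $\dim W\le\Delta$. By maximality, every confusable pair $(\tilde x,\tilde x')$ satisfies

$$
\operatorname{dist}(\tilde x',\,W+\mathbb R\tilde x)<\sqrt\Delta . \tag{A1}
$$

**Step 3: typical points.** Let $P_W$ project onto $W$, and define

$$
\mathcal T=\big\{x:\ \big||x|-\sqrt k\big|\le2\sqrt\Delta,\ \ |P_Wx|\le2\sqrt\Delta\big\}\subset B .
$$

Gaussian concentration gives $\Pr[x\notin\mathcal T]\le3e^{-\Delta/2}$.

Suppose $x,x'\in\mathcal T$ and $d(x,x')<b\sqrt n$. Their nearest net points $\tilde x,\tilde x'$ are confusable. Let $u,u'$ be the components of these net points orthogonal to $W$. Both $|u|$ and $|u'|$ are within $6\sqrt\Delta$ of $\sqrt k$, and Eq. (A1) gives $|u'-\lambda u|\le\sqrt\Delta$ for some real $\lambda$.

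It follows that $\big||\lambda|-1\big|\,|u|\le13\sqrt\Delta$, so $|u'\pm u|\le14\sqrt\Delta$ for one choice of sign. Restoring the components in $W$ and the rounding gives $|x'\pm x|\le22\sqrt\Delta$.

Call $(x,x')$ *far* if $\min_\pm|x\pm x'|^2>500\Delta$. We have shown that every far pair in $\mathcal T$ has $d\ge b\sqrt n$. For such a pair, the outcome probabilities $p(y|x)$ satisfy

$$
\sum_y\sqrt{p(y|x)p(y|x')}=\prod_i\big(1-\tfrac12h_{M_i}^2\big)\le e^{-b^2n/2}. \tag{A2}
$$

**Step 4: the decoder.** The range of $\ell$ lies in a $k$-dimensional complex subspace of $\mathbb C^n$. Let $\tau$ be thermal on the corresponding $k$ collective modes, with mean occupation $\bar n=36nR/k$ each, and vacuum on the others. Let $q(y)$ be the outcome distribution of $\tau$.

For $x\in B$, the Cauchy–Schwarz inequality gives

$$
\frac{p(y|x)}{q(y)}\le\langle\ell(x)|\tau^{-1}|\ell(x)\rangle=(1+\bar n)^ke^{|\ell(x)|^2/\bar n}\le[e(1+\bar n)]^k\le e^{b^2n/4}. \tag{A3}
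$$

Here the inverse is taken on the support of $\tau$, and the last step uses Eq. (4).

Given $y$, draw $x'$ from the posterior distribution of $x$. The triple $(x,x',y)$ has density $\varphi(x)\varphi(x')p(y|x)p(y|x')/p(y)$, where $p(y)$ is the marginal of $y$. We bound the probability that $(x,x')$ is far in three parts.

- One of $x,x'$ lies outside $\mathcal T$ with probability at most $6e^{-\Delta/2}$.
- Outcomes with $p(y)<e^{-b^2n/8}q(y)$ have total probability at most $e^{-b^2n/8}$.
- In the remaining case, Eq. (A3) gives $\sqrt{p(y|x)p(y|x')}/p(y)\le e^{3b^2n/8}$. By Eq. (A2), far pairs then contribute at most $e^{-b^2n/8}$.

The total is at most $8e^{-\Delta/2}$, since $n\ge4C_0\Delta$. For each $y$, let $\zeta_y$ be a value of $x'$ that does no worse than the average. ∎

### 5. Theorem 2

**Reduction.** The $\ell_1$ distance of two measures on a product space is a supremum over finite partitions into rectangles. Every effect $E$ splits as $\sum_rE^{1/2}|r\rangle\langle r|E^{1/2}$, and refining a measurement cannot decrease the distance. We may therefore assume that the probe POVMs are discrete and rank one.

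Assume Eq. (4), and take $A$ from Lemma 5. The probe outcome $y$ leaves the register of $|g\rangle$ in the unnormalized wave function

$$
u_y(x)=\sqrt{\varphi(x)}\prod_i\langle e_{y_i}|\ell_i(x)\rangle,\qquad |u_y(x)|^2=\varphi(x)p(y|x).
$$

**The noise.** Write $[x]=(|x_1|,\dots,|x_k|)$. Let $\mathcal E_s$ apply $e^{i\xi\cdot[\hat x]}$ to the register, with $\xi\in\mathbb R^k$ Gaussian of covariance $sI$. This channel multiplies the position kernel by $e^{-s|[x]-[x']|^2/2}$, and it commutes with the probe measurement.

Let $1\le j\le\Delta$ be an integer and put $s_0=j/(6000\Delta)$. Let $\mu_\pm$ be probability measures on $[0,s_0]$ with the same first $j$ moments. Define $\rho_\pm=\int\mathcal E_s(g)\,d\mu_\pm(s)$ and $\mu=\mu_+-\mu_-$.

Whatever is measured on the register afterwards, the $\ell_1$ distance between the outcome distributions is at most

$$
\sum_y\Big\|\int\mathcal E_s(|u_y\rangle\langle u_y|)\,d\mu(s)\Big\|_1 . \tag{A4}
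$$

**Indistinguishability.** Let $u_y'$ be the restriction of $u_y$ to the set where $\min_\pm|x\pm\zeta_y|^2\le500\Delta$. By Lemma 5, $\sum_y\|u_y-u_y'\|^2\le8e^{-\Delta/2}$. Replacing $u_y$ by $u_y'$ changes Eq. (A4) by at most

$$
4\sum_y\|u_y\|\,\|u_y-u_y'\|\le12e^{-\Delta/4}.
$$

On that set, $v(x)=[x]-[\zeta_y]$ satisfies $|v|^2\le500\Delta$. For operators supported there, $\mathcal E_s=e^{-s\mathcal L}$ with

$$
\mathcal L(X)=\tfrac12\big(|v|^2X+X|v|^2\big)-\sum_lv_lXv_l,\qquad\|\mathcal L(X)\|_1\le1000\Delta\|X\|_1 .
$$

The measure $\mu$ annihilates the Taylor terms of order at most $j$. Since $1000\Delta s_0=j/6$, the remaining terms contribute at most

$$
2\sum_{r>j}\frac{(j/6)^r}{r!}\le2e^{-j+ej/6}\le2e^{-j/2}.
$$

Therefore

$$
\|\rho_+-\rho_-\|_{\mathcal M_{\rm prod}}\le14e^{-j/4}. \tag{A5}
$$

**Fidelity.** We have $F(\mathcal E_s(g))=f_1(s)^k$, where $f_1(s)=\mathbb E\,e^{-s(|X|-|X'|)^2/2}$ for independent standard normal variables $X,X'$. By convexity, $f_1(s)\le1-c_1s$ on $[0,1]$, with $c_1=1-f_1(1)>0$. Lemma 2 thus applies with

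$$
\Gamma=c_1ks_0=c_2Rj,\qquad c_2=c_1/6000 .
$$

**Parameters.** Choose

$$
\Delta=\sqrt{mL},\qquad k=\Big\lfloor\frac{m}{C_0\ln(m/L)}\Big\rfloor,\qquad n=m-k .
$$

If $m/L$ exceeds a large constant, so does $R=k/\Delta$. Also $\ln R\le\frac12\ln(m/L)$. Hence $C_0k\ln R\le m/2\le n$ and $C_0R\ln R\le m/(2\Delta)\le\Delta$, which verifies Eq. (4).

For (a), take $j=\lfloor c_2RL/144\rfloor$. Then $j\le RL=\Delta k/m\le\Delta$ and $144j^2\le\Gamma L$. For large $R$ we also have $j\ge1$ and $\Gamma\ge4L$. Lemma 2(a) gives the fidelity gap. Equation (A5) gives the distance bound, because $j=\Omega(\sqrt{mL}/\ln(m/L))$.

For (b), use the target for $L=2$ and take $j=\lfloor c_2R/C_\gamma\rfloor$. Lemma 2(b) gives a gap of at least $1-\gamma$, which forces $F(\rho_+)\ge1-\gamma$ and $F(\rho_-)\le\gamma$. Equation (A5) again gives the distance bound.

**Energy.** The probes hold at most $9nk$ photons on average, and $\langle|\hat x|^2\rangle=k$. For the momenta of the register,

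$$
\sum_l\big\|\partial_l|\ell(x)\rangle\big\|^2=\sum_l\Big[|\partial_l\ell|^2+\big(\operatorname{Im}\langle\ell(x),\partial_l\ell\rangle\big)^2\Big]\le9nk+81n^2|x|^2 .
$$

The derivative of $\sqrt\varphi$ and the noise each contribute a further $O(k)$. The mean photon number is therefore $O(m^3)$. ∎

### 6. Theorem 3

Use Eq. (2) with $\Delta=1$ and $k=\lfloor m/C_1\rfloor$, where $C_1$ is a large constant. For $\theta\in\mathbb R^n$, let $A_\theta$ be the real matrix with entries $\operatorname{Re}(e^{i\theta_i}A_{il})$.

**Choice of $A$.** Draw $A$ as in Lemma 5, and let $T$ be a large constant. Fix $\theta$ and a real $k\times T$ matrix $V$ with orthonormal columns. Then $2\|A_\theta V\|_F^2$ is chi-squared with $nT$ degrees of freedom, so $\|A_\theta V\|_F\ge\sqrt{nT}/2$ except with probability $e^{-nT/16}$.

Take $(1/24)$-nets for $\theta$ in the maximum norm and for $V$ in the operator norm. They have $e^{O(n)}$ and $e^{O(kT)}$ points, so a union bound applies when $T$ and $C_1$ are large. If $\|A\|\le3\sqrt n$, rounding to the nets changes $\|A_\theta V\|_F$ by at most $\sqrt{nT}/4$.

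We can therefore fix $A$ with $\|A\|\le3\sqrt n$ such that, for every $\theta$, fewer than $T$ singular values of $A_\theta$ lie below $\sqrt n/4$.

**Fixed settings.** We may assume that the Gaussian measurements are rank one, since the others are obtained by adding classical noise. Fix a setting on every mode.

On the state $e^{i\xi\cdot\hat x}|g\rangle$, the outcome is Gaussian with a fixed covariance and a mean affine in $\xi$. Its likelihood ratio with respect to $\xi=0$ is $\exp(\xi\cdot t-\xi^{\mathsf T}J\xi/2)$. Here $t$ is a function of the outcome and $J$ is the Fisher matrix.

The probe outcomes do not depend on $\xi$. For some angle $\theta_i$, probe $i$ reveals $\operatorname{Re}(e^{i\theta_i}\ell_i(x))$ with Gaussian noise of variance at most $1/2$. Given the probe outcomes, the register is thus in a pure state with position covariance $\Sigma\preceq(I+2A_\theta^{\mathsf T}A_\theta)^{-1}$.

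For a pure state, the Fisher information of any measurement is at most four times the variance of the generator [16]. Hence $J\preceq4\Sigma$, and

$$
0\preceq J\preceq4I,\qquad\operatorname{tr}J\le4(T+8k/n)\le C . \tag{A6}
$$

**Feed-forward.** The effect of an adaptive record is the product of the single-mode effects used in that record. Its likelihood ratio is therefore the one just computed for those settings. Now $J$ also depends on the record, and Eq. (A6) holds for every record.

Let $\sigma_s$ be the average of $e^{i\xi\cdot\hat x}g\,e^{-i\xi\cdot\hat x}$ over Gaussian $\xi$ of covariance $sI$. In an eigenbasis of $J$ with eigenvalues $\lambda_l$, the likelihood ratio of $\sigma_s$ with respect to $g$ is

$$
\Lambda_s=\prod_l(1+s\lambda_l)^{-1/2}\exp\frac{s\,t_l^2}{2(1+s\lambda_l)} .
$$

This is analytic for complex $|s|\le1/16$. There we have

$$
\Big|\frac s{1+s\lambda_l}\Big|\le\frac1{12}\le\frac{1/8}{1+\lambda_l/8},\qquad\text{and hence}\qquad|\Lambda_s|\le e^{\operatorname{tr}J}\Lambda_{1/8}.
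$$

Put $s_0=1/32$. By Cauchy's estimates, the Taylor remainder of $\Lambda_s$ after order $j$ is at most $C2^{-j}\Lambda_{1/8}$ on $[0,s_0]$. Moreover, $\Lambda_{1/8}$ has mean $1$ under $g$, because it is a likelihood ratio.

If $\mu_\pm$ have the same first $j$ moments, the states $\rho_\pm=\int\sigma_s\,d\mu_\pm$ therefore satisfy

$$
\|\rho_+-\rho_-\|_{\mathcal M_{\rm ff}}\le C2^{-j}.
$$

**Fidelity.** On $[0,s_0]$ we have $F(\sigma_s)=(1+2s)^{-k/2}\le e^{-ks/2}$, so Lemma 2 applies with $\Gamma=k/64$. Take $j=\lfloor\sqrt{\Gamma L}/12\rfloor$ for (a), where $\Gamma\ge4L$ follows from $L\le cm$. Take $j=\lfloor\sqrt{\Gamma/C_\gamma}\rfloor$ for (b). The energy bound follows as in Theorem 2. ∎
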